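# Batch correction in Gaussian mixtures has two sharp thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

To remove batch effects from single-cell data, one must decide which cluster in one batch corresponds to which cluster in another. Cao and Ma (2025) introduced a Gaussian mixture model for batch correction and showed that their algorithm, MoDaH, is rate optimal when its initialization already resolves this correspondence. We determine when the correspondence can be learned from data.

Let $\Gamma$ bound the squared batch effects from above, and let $\omega$ bound the squared distances between clusters within a batch from below. We consider $n$ cells in $B$ large batches of equal size, a fixed number $K\ge2$ of non-rare clusters, a fixed dimension $d\ge2$ and $\omega\to\infty$, under mild growth and divisibility conditions. The minimax risk changes at two values of $\Gamma/\omega$. Below $1/(16\cos^2\frac{\pi}{2K})$, MoDaH with a new initialization is rate optimal. From this value on, if clusters may share a covariance matrix, every method has worst-case risk at least $\Gamma\cos^2\frac{\pi}{2K}$, while making no correction has risk at most $\Gamma$. This lower bound is exact at the threshold. If the covariance matrices differ by $\kappa$, risk $o(\Gamma)$ is attainable exactly when $n\kappa^2\to\infty$, up to a second threshold at $1/4$. Beyond it, the criterion becomes $(n/B)\kappa^2\to\infty$. When clusters may be missing from batches, the first threshold drops to $(1+\sqrt{5+4\cos(\pi/K)})^{-2}$ and the second is unchanged.

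## 1 Introduction

Single-cell studies routinely combine samples measured in different batches, and the same cell type appears at a different location in each of them. Correction methods such as mutual nearest neighbors (Haghverdi et al., 2018) and Harmony (Korsunsky et al., 2019) rely on these displacements being small relative to the differences between cell types. This paper asks how small they must be.

An example shows that some bound is needed even with unlimited data. Take two batches in the plane, each with two Gaussian clusters, all of equal size and with identity covariance. The clusters of the first batch sit at $(r,r)$ and $(-r,-r)$, and those of the second at $(r,-r)$ and $(-r,r)$. For large $r$, each batch is easy to cluster. However, the data can be read in two ways: the first coordinate is biological and the second is technical, or the reverse. Both readings involve batch effects of length $r$, only about $35\%$ of the distance between the clusters in a batch. They prescribe orthogonal corrections, so every method has mean squared error at least $r^2/2$ under one of them.

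Cao and Ma (2025) gave the first decision-theoretic treatment of batch correction. Building on Chen and Zhang (2024), they obtained the rate
$$
\exp\big(-(1+o(1))\mathrm{SNR}^2/8\big)+n^{-1+o(1)} \tag{1}
$$
for a fixed number of batches, each containing every cluster. Their upper bound allows very large batch effects, but it assumes nearly correct initial labels, which they justify when batch effects are of smaller order than the cluster separation. They left missing clusters and a divergent number of batches as open problems.

The matching of clusters across datasets has also been studied elsewhere. Dennis et al. (2021) and Tian et al. (2022, 2023) give matching algorithms for federated and multi-task clustering under sufficient separation conditions. Collier and Dalalyan (2016) find, up to constants, the separation needed to match two point sets under random noise, and note that unequal noise levels can reveal the matching. Chakraborty and Nandy (2026) find thresholds for clustering one target dataset with help from others. To our knowledge, none of these works identifies the size of batch effect at which correction breaks down.

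We find this size exactly in the model of Cao and Ma, with or without missing clusters, and describe the minimax risk on both sides of it. The number of batches may diverge, and a second threshold appears when it does.

### 1.1 Model and Problem Formulation

**Model.** There are $B\ge2$ batches of $m$ cells each, and $n=Bm$. For convenience, $m$ is a multiple of $K$. Cell $i$ of batch $b$ has an unknown label $a_{bi}\in[K]$, and $n_{bk}$ cells of batch $b$ have label $k$. The observations in $\mathbb R^d$ are independent, and for $a_{bi}=k$,
$$
X_{bi}\sim\mathcal N(\mu_{bk},\Sigma_k),\qquad \mu_{bk}=\mu_k+\beta_{bk},\qquad \sum_b n_{bk}\beta_{bk}=0 .
$$
Thus $\mu_k$ is the weighted centroid of the $\mu_{bk}$. The whole parameter $\theta=(a,\mu,\beta,\Sigma)$ is unknown.

**Loss function.** A method subtracts a data-dependent vector $\hat g_{bi}$ from each cell. Its loss, and the minimax risk over a parameter space $\Theta$, are
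$$
h=\frac1n\sum_{b,i}\|\hat g_{bi}-\beta_{ba_{bi}}\|^2,\qquad R=\inf_{\hat g}\sup_{\theta\in\Theta}\mathbb E_\theta h .
$$
Cao and Ma consider corrections of the form $\hat g_{bi}=\hat\beta_{b\hat a_{bi}}$. Our estimators have this form, and our lower bounds hold for arbitrary $\hat g$.

**Asymptotic regime and minimax rates.** Suppose that $\|\beta_{bk}\|^2\le\Gamma$, and that $\|\mu_{bk}-\mu_{bl}\|^2\ge\omega$ and $\|\Sigma_k-\Sigma_l\|\ge\kappa\ge0$ for $k\ne l$. Matrix norms are operator norms. The design is *complete* if every batch contains every cluster, and *incomplete* if clusters may be missing. Define
$$
\tau=\begin{cases}\big(4\cos\frac{\pi}{2K}\big)^{-2}&\text{for the complete design},\\[2pt] \big(1+\sqrt{5+4\cos\frac\pi K}\,\big)^{-2}&\text{for the incomplete design}.\end{cases}
$$
Let $\Gamma/\omega\to\rho$, and for $t>0$ put
$$
M(t)=\begin{cases}0,&\rho<\tau,\\ \exp(-tn\kappa^2),&\tau<\rho<1/4,\\ \exp(-tm\kappa^2),&\rho>1/4.\end{cases}
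$$
Under the conditions in Section 3, which include the normalization $\Sigma_k\preceq I_d$, we bound $R$ from above and below by constant multiples of
$$
\Gamma\exp\big(-(1+o(1))\omega/8\big)+\frac Bn+\Gamma M(t), \tag{2}
$$
with different constants $t$ in the two bounds. The first two terms correspond to (1). The third is the cost of matching clusters across batches.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses them. All proofs are in the appendix.

## 2 Methodology

We cluster each batch separately, match the local clusters, and then run MoDaH. Throughout, $r=\sqrt\Gamma$ and $s=\sqrt\omega$. We call a cluster within one batch a *block*.

**Definition 1 (Feasible labeling).** A *configuration* is a finite set of blocks $v$, each with a batch, a location $x_v\in\mathbb R^d$ and a positive weight. A *labeling* $\sigma$ maps the blocks onto $[K]$ and is injective on each batch. Let $c_k^\sigma$ be the weighted centroid of the class $\{\sigma=k\}$. The labeling is *$(r,s)$-feasible* if, for every $v$,
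$$
\|x_v-c^\sigma_{\sigma(v)}\|\le r,\qquad \|x_v-c^\sigma_k\|\ge s-r\quad\text{for } k\ne\sigma(v).
$$
Two labelings are *equivalent* if they induce the same partition.

With locations $\mu_{bk}$ and weights $n_{bk}$, the true labeling is feasible by the triangle inequality.

**Algorithm 1 (MoDaH with matched initialization).**

*Input:* the data, $K,\omega,\Gamma,\kappa$, the proportion $\alpha$ in Condition 1 below, an integer $T\ge1$, and small constants $\delta,\zeta>0$.

**[1] Local clustering.** Call a cell *dense* if at least $\alpha m/2$ cells of its batch lie within $s/10$ of it. In each batch, choose a maximal set of dense cells with pairwise distances above $s/2$, and assign each cell to the nearest of these seeds. Each resulting block $v$ has a size $\hat n_v$, a mean $\hat x_v$ and an unbiased sample covariance $\hat S_v$. For a set $U$ of blocks, let $\hat S(U)=|U|^{-1}\sum_{v\in U}\hat S_v$.

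**[2a] Matching when $\Gamma<\omega/4$.** Put $\bar r=r+\delta s$ and $\bar s=(1-\delta)s$. A *candidate* is an $(\bar r,\bar s)$-feasible labeling of $(\hat x_v,\hat n_v)$ that uses every label at least $\alpha B$ times. Choose a candidate $\sigma$ minimizing
$$
H(\sigma)=\max\big\|\hat S(\{\sigma=k,\sigma'=l\})-\hat S(\{\sigma=k,\sigma'=l'\})\big\| .
$$
The maximum is over candidates $\sigma'$ and labels $k,l,l'$ for which both sets contain at least $\zeta B$ blocks.

**[2b] Matching when $\Gamma\ge\omega/4$.** Say that $v$ *matches* $u$ if $\|\hat S_v-\hat S_u\|\le\kappa/5$ and $\|\hat x_v-\hat x_u\|\le3r$. A tuple of anchor blocks $(u_1,\dots,u_K)$ *resolves* a batch if each of its blocks matches exactly one anchor and no two match the same anchor. Choose a tuple that resolves the most batches. Label their blocks by the matched anchors, and set the other batches aside.

**[3] MoDaH iterations.** On the retained batches, repeat the following $T$ times. Let $\hat\mu_{bk}$ be the mean of the cells labeled $k$ in batch $b$. Let $\hat\Sigma_k$ be the average of $(X_{bi}-\hat\mu_{bk})(X_{bi}-\hat\mu_{bk})^\top$ over all cells labeled $k$. Give each cell the label, among those present in its batch, that minimizes
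$$
(X_{bi}-\hat\mu_{bk})^\top\hat\Sigma_k^{-1}(X_{bi}-\hat\mu_{bk})+\log|\hat\Sigma_k| .
$$

*Output:* from the final labels, compute $\hat\mu_{bk}$ and the mean $\hat\mu_k$ of all cells labeled $k$. Let $\hat\beta_{bk}$ be the projection of $\hat\mu_{bk}-\hat\mu_k$ onto the ball of radius $r$ about the origin. Batches set aside receive no correction. If any step is undefined, no batch is corrected.

For fixed $K$ and $d$ the algorithm runs in polynomial time; Appendix B explains how to list the candidates. Dense cells are the core points of Ester et al. (1996). Clustering locally and then merging follows Dennis et al. (2021) and Remark 1 of Cao and Ma (2025).

## 3 Theoretical Results

We first give the conditions and the geometric fact behind $\tau$. We then state the lower bounds, followed by the matching upper bounds.

### 3.1 Preliminaries

**Condition 1 (Parameter space).** Fix $K\ge2$, $d\ge2$, $\alpha\in(0,\frac1{2K}]$ and $\lambda\in(0,1)$, and let $0\le\kappa\le(1-\lambda)/K$. The space $\Theta$ consists of the parameters satisfying the following.

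1. $\|\beta_{bk}\|^2\le\Gamma$ and $\|\mu_{bk}-\mu_{bl}\|^2\ge\omega$ for all $b$ and $k\neq l$.
2. $\lambda I_d\preceq\Sigma_k\preceq I_d$ and $\|\Sigma_k-\Sigma_l\|\ge\kappa$ for all $k\ne l$.
3. In the complete design, $n_{bk}\ge\alpha m$ for all $b,k$. In the incomplete design, each $n_{bk}$ is zero or at least $\alpha m$, and each cluster occurs in at least $\alpha B$ batches.

Part 1 applies even when $n_{bk}=0$. In that case $\mu_{bk}$ is where cluster $k$ would have appeared had it been sampled. Cao and Ma do not require distinct covariances, which corresponds to $\kappa=0$.

**Condition 2 (Asymptotic regime).** We have $m\to\infty$, $\omega\to\infty$, $\Gamma\ge1$ and $\Gamma/\omega\to\rho\in[0,\infty]$. The quantities $B$ and $\kappa$ may vary with $m$.

Positive constants $c,C$ depend only on $K,d,\alpha,\lambda,\rho$ and may change between lines. Asymptotic statements hold for large $m$, and $o(1)$ terms are uniform over $\Theta$.

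Let $q_{bk}(y)=\|\Sigma_k^{-1/2}(y-\mu_{bk})\|$. The signal-to-noise ratio of Cao and Ma can be written as
$$
\mathrm{SNR}=2\min_{b,\,k\ne l}\ \inf\big\{q_{bk}(y):\ q_{bl}(y)^2+\log|\Sigma_l|\le q_{bk}(y)^2+\log|\Sigma_k|\big\}.
$$
Put $\mathrm{SNR}_+=\max\{\mathrm{SNR},\sqrt\omega\}$. Every $y$ satisfies the inequality in braces for one ordering of $k,l$. Also $q_{bk}(y)+q_{bl}(y)\ge s$, because $\Sigma_k,\Sigma_l\preceq I_d$. Hence
$$
\max\{q_{bk}(y),q_{bl}(y)\}\ge \mathrm{SNR}_+/2\qquad\text{for all } y,\ b,\ k\ne l. \tag{3}
$$

The next proposition says that locations alone determine the matching when $\Gamma<\tau\omega$.

**Proposition 1.** *Suppose that a configuration has two inequivalent $(r,s)$-feasible labelings.*

*(a) Then $s\le\big(1+\sqrt{5+4\cos(\pi/K)}\big)r$.*

*(b) If, in addition, every batch has $K$ blocks at pairwise distances at least $s$, then $s\le4r\cos\frac{\pi}{2K}$.*

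The proof extracts a closed polygon with at most $2K$ sides from the two labelings. By Fenchel's theorem, the polygon turns by at least $\pi/K$ at some vertex, and this turn brings two different clusters close together. The bounds do not depend on the weights, the dimension or the number of batches.

### 3.2 Minimax Lower Bounds

Let $B_0=2$ for the complete design and $B_0=2K$ for the incomplete design.

**Theorem 1.** *Assume Condition 1.*

*(i) If $B$ is a multiple of $B_0$ and $\Gamma\ge\tau\omega$, then for every sample size,*
$$
R\ge\Gamma\cos^2\Big(\frac{\pi}{2K}\Big)\exp\Big(-\frac{K^2n\kappa^2}{8\lambda^2}\Big).
$$

*(ii) Assume also Condition 2 with $\rho\notin\{\tau,1/4\}$. If $B\to\infty$, or if $B$ is always a multiple of $B_0$, then*
$$
R\ge c\Big[\Gamma\exp\big(-(1+o(1))\omega/8\big)+\frac Bn+\Gamma M(C)\Big].
$$

Making no correction has loss at most $\Gamma$. So when $\kappa=0$, part (i) says that no method improves on this guarantee by more than a fraction $\sin^2\frac\pi{2K}$. For ten clusters the fraction is below $2.5\%$.

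| $K$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $1/\tau$, complete design | 8 | 12 | 13.66 | 15.61 | 16 |
| $1/\tau$, incomplete design | 10.47 | 13.29 | 14.42 | 15.74 | 16 |
| $\cos^2\frac{\pi}{2K}$ | 0.5 | 0.75 | 0.854 | 0.976 | 1 |

**Remark 1.** The upper and lower bounds of Cao and Ma match when $\log\Gamma=o(\omega)$, given a good initialization. That assumption cannot be removed on this range. For the complete design with $\kappa=0$, $B=2$ and $\Gamma=\tau\omega$, the two parameters used to prove (i) have equal block sizes, identity covariances and $\mathrm{SNR}=\sqrt\omega$. They also satisfy $\|\mu_{bk}\|^2=O(\omega)$ and $\|\beta_{bk}-\beta_{bl}\|^2\ge4\Gamma\sin^2(\pi/K)$. They therefore meet all the other hypotheses of Theorem 2 of Cao and Ma. Yet they generate the same distribution and their labels differ on half of the cells, so no initialization is close to both.

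### 3.3 Error Bounds for MoDaH

**Theorem 2.** *Assume Conditions 1 and 2 with $\rho\notin\{\tau,1/4\}$, and $\log(B\Gamma)=o(m)$. If $\rho>\tau$, assume also that $\kappa=0$ or $\log(1/\kappa)=o(\omega)$. For sufficiently small constants $\delta,\zeta$, every $T\ge1$ and every $\theta\in\Theta$, Algorithm 1 satisfies*
$$
\mathbb E_\theta h\le C\Big[\Gamma\exp\big(-(1-o(1))\mathrm{SNR}_+^2/8\big)+\frac Bn+\Gamma M(c)\Big].
$$

Since $\mathrm{SNR}_+^2\ge\omega$, Theorems 1(ii) and 2 give (2). Under the hypotheses of both, there are three regimes.

- If $\rho<\tau$, then $R=o(\Gamma)$ whatever the covariances.
- If $\tau<\rho<1/4$, then $R=o(\Gamma)$ if and only if $n\kappa^2\to\infty$.
- If $\rho>1/4$, then $R=o(\Gamma)$ if and only if $(n/B)\kappa^2\to\infty$.

In the middle regime, a wrong matching is feasible only if it is wrong on a constant fraction of the batches. Evidence against it then accumulates over the whole study. In the last regime, two batches can be relabeled without affecting the rest, so collecting more batches cannot compensate for small ones.

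The last result gives the exact height of the jump at the first threshold.

**Theorem 3.** *Consider the complete design under Conditions 1 and 2, with $B$ even and $\log(B\Gamma)=o(m)$. If $\Gamma\ge\tau\omega$, $\Gamma/\omega\to\tau$ and $n\kappa^2\to0$, then*
$$
R=(1+o(1))\,\Gamma\cos^2\frac{\pi}{2K}=(1+o(1))\,\frac\omega{16}.
$$

## 4 Discussion

**The role of initialization.** When the covariances coincide, the likelihood is unchanged if each batch permutes its cluster labels separately. The information about the matching then comes from the bound on the batch effects, which the MoDaH updates do not use. Indeed, Step 4 of Appendix B shows that with high probability the iterations preserve whichever matching of blocks they are given. Theorems 1 and 2 show that, with suitable starting labels and the conventions in Algorithm 1, MoDaH attains (2) also with missing clusters and a divergent number of batches.

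**Potential future works.** We have not determined the constant in the exponent of $M$, or the behavior at $\rho=1/4$. Algorithm 1 uses $\omega,\Gamma,\kappa$ and $\alpha$, and adaptation to them is open. The thresholds are tied to the within-batch notion of separation of Cao and Ma, and they may move if the centers $\mu_k$ must also be far apart. Finally, our conditions exclude clusters that are present in a batch but rare.

---

# Appendix

## A Proof of Theorem 1

Each step applies Lemma 1 of Appendix E, which uses the affinity $\mathcal A(p,q)=\int 2pq/(p+q)$. Let $e_1,e_2$ be the first two coordinate vectors, and take $\Sigma_k=I_d-(k-1)\kappa e_2e_2^\top$ throughout.

For two univariate normal densities with equal means and variances $u,v\in[\lambda,1]$,
$$
\Big(\int\sqrt{pq}\Big)^2=\Big(1+\frac{(u-v)^2}{4uv}\Big)^{-1/2}\ge \exp\Big(-\frac{(u-v)^2}{8\lambda^2}\Big).
$$
So if two parameters give every cell the same mean and differ in at most $N$ labels, their laws satisfy
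$$
\mathcal A\ge\exp\big(-K^2N\kappa^2/(8\lambda^2)\big). \tag{4}
$$
The complete parameter space is contained in the incomplete one, so Steps 3–5 apply to both designs.

**Step 1: the polygon for the complete design.** Identify the span of $e_1,e_2$ with $\mathbb C$. Put $\phi=\pi/K$ and
$$
p_j=\frac{r\,e^{\mathrm ij\phi}}{\sin(\phi/2)},\qquad j\in\mathbb Z/2K\mathbb Z .
$$
These are the vertices of a regular $2K$-gon with side $2r$. Each odd batch has $m/K$ cells centered at each odd vertex, and each even batch has $m/K$ cells centered at each even vertex. Centers in the same batch are at least $4r\cos(\phi/2)=r/\sqrt\tau\ge s$ apart.

Under $\theta$, cluster $k$ occupies $\{p_{2k},p_{2k+1}\}$. Under $\theta'$, it occupies $\{p_{2k-1},p_{2k}\}$. All vertices carry equally many cells, so the centroids are midpoints of sides and every batch effect has norm $r$. Thus $\theta,\theta'\in\Theta$.

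For every cell, the two true corrections differ by the distance between adjacent midpoints, which is $2r\cos(\phi/2)$. Lemma 1 with $J=1$ and (4) prove (i).

**Step 2: the polygon for the incomplete design.** Center all cells of batch $b$ at $p_b$, and use the same two pairings. All vertices again carry equally many cells, and each cluster occurs in $B/K$ batches. The calculation of Step 1 applies once we place the absent clusters in accordance with Condition 1.

Scale so that $r=1$, and put $D=\sqrt{5+4\cos\phi}\le3$. The hypothesis $\Gamma\ge\tau\omega$ reads $s\le1+D$. The symmetries of the polygon that preserve a pairing act transitively on the vertices, and a rotation exchanges the two pairings. It therefore suffices to treat a batch at $p_1$ under $\theta$.

Index the clusters by $0,\dots,K-1$, so that $\mu_k=\cot(\phi/2)e^{\mathrm i(2k+1/2)\phi}$. Writing $\mu_1-p_1=(\mu_1-p_2)+(p_2-p_1)$ gives
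$$
\mu_1-p_1=e^{5\mathrm i\phi/2}\big(2\sin\phi+\mathrm i(1+2\cos\phi)\big),\qquad|\mu_1-p_1|=D .
$$
Place the clusters of this batch at
$$
z_0=p_1,\qquad z_1=\mu_1+\frac{\mu_1-p_1}{D},\qquad z_k=e^{2\mathrm i(k-1)\phi}z_1\quad(1\le k\le K-1).
$$
Then $|z_k-\mu_k|=1$ for all $k$, and $|z_1-z_0|=1+D$.

The number $e^{-5\mathrm i\phi/2}z_1$ has real part at least $\cot(\phi/2)$ and imaginary part in $[0,1]$. Hence $\psi=\arg(z_1/z_0)$ lies in $[3\phi/2,2\phi]$. For $k\ge1$ it follows that $\arg(z_k/z_0)=\psi+2(k-1)\phi\in[\psi,2\pi-\psi]$. Since $|z_k|=|z_1|$, we get $|z_k-z_0|\ge1+D$.

It remains to compare $z_k$ and $z_l$ for $1\le k<l$, which arises only for $K\ge3$. Then $t=\sin^2(\phi/2)\le1/4$ and $|z_1|^2=1/t+8(1-t)/D$, so
$$
|z_k-z_l|^2\ge4|z_1|^2\sin^2\phi=16\Big[1-t+\frac{8t(1-t)^2}{D}\Big]\ge16\Big(1+\frac t2\Big)\ge(1+D)^2 .
$$
This completes the proof of (i).

Now let $B\to\infty$ without divisibility, and let $\rho>\tau$. In either construction, the numbers of cells at the vertices agree up to a factor $1+O(1/B)$. The centroids thus move by $O(r/B)$. Shrinking all locations by a factor $1-O(1/B)$ restores $\|\beta_{bk}\|\le r$, and the separation persists because $\rho>\tau$. Under either assumption on $B$ in (ii), therefore,
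$$
R\ge c\,\Gamma e^{-Cn\kappa^2}\qquad\text{whenever }\rho>\tau. \tag{5}
$$

**Step 3: the case $\rho>1/4$.** Fix $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)^2<4\rho$. If $B<4/\varepsilon$, then (5) already gives $R\ge c\Gamma e^{-Cm\kappa^2}$. Otherwise let $t=r/(1+\varepsilon)$, so that $2t\ge s$, and let $J=\lceil(1-\varepsilon)B/2\rceil$. Then $p=(B-2J)/B\in[\varepsilon/2,\varepsilon]$.

In each batch, center $m/K$ cells at each of $te_1$, $-te_1$ and $k(s+r)e_1$ for $3\le k\le K$. The cells at $k(s+r)e_1$ have label $k$. Given $\xi\in\{\pm1\}^J$, give label 1 to the cells at $\xi_jte_1$ in batch $2j-1$, to those at $-\xi_jte_1$ in batch $2j$, and to those at $te_1$ in the last $B-2J$ batches. The remaining cells have label 2.

For every $\xi$ we have $\mu_1=-\mu_2=pte_1$. The batch effects thus have norm at most $(1+\varepsilon)t=r$, and the parameter lies in $\Theta$. Flipping $\xi_j$ changes no cell's mean. It changes $4m/K$ labels and moves the true correction of each of these cells by $2pt\ge\varepsilon t$. Since $J\ge B/4$, Lemma 1 and (4) give $R\ge c\Gamma e^{-Cm\kappa^2}$.

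**Step 4: the clustering term.** Take $\mu_{b1}=0$ and $\mu_{bk}=k(s+r)e_1$ for $k\ge3$. Take $\mu_{b2}=se_1$ in odd batches and $\mu_{b2}=(s+r)e_1$ in even batches. In every batch, fix $\lceil\alpha m\rceil$ cells of each cluster. At least $m/3$ cells remain. In even batches give them label 2, and in odd batches let their labels range freely over $\{1,2\}$. All these parameters lie in $\Theta$.

Even batches always hold at least $1/9$ of cluster 2. A free cell therefore has true correction $0$ under label 1, and a true correction of norm at least $r/9$ under label 2. The two laws of this cell are product measures whose first coordinates have overlap $2\Phi(-s/2)$ and whose second coordinates have overlap at least $\sqrt\lambda$. Here $\Phi$ is the standard normal distribution function. Thus $\int\min(p,q)\ge2\sqrt\lambda\,\Phi(-s/2)$. There are at least $n/6$ free cells, so Lemma 1 gives
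$$
R\ge c\,\Gamma\,\Phi(-s/2)=\Gamma e^{-(1+o(1))\omega/8}.
$$

**Step 5: the estimation term.** Fix labels with $n_{bk}=m/K$, and take $\mu_k=k(s+2r)e_1$. For $j\le\lfloor B/2\rfloor$, let $\beta_{2j-1,1}=-\beta_{2j,1}=\xi_jm^{-1/2}e_1$, and let all other batch effects vanish. Flipping $\xi_j$ shifts the means and true corrections of $2m/K$ cells by $2m^{-1/2}$, and $(\int\sqrt{pq})^2=e^{-2/K}$. Lemma 1 gives $R\ge c/m=cB/n$.

Averaging the bounds for the three terms proves (ii). ∎

## B Proof of Theorem 2

Every output of the algorithm has $h\le4\Gamma$. This settles the case $\rho>\tau$, $\kappa=0$, which we now exclude.

Index cells by a single letter $i$, and let $\epsilon_i=X_i-\mathbb EX_i$. The true blocks are the pairs $v=(b,k)$ with $n_{bk}>0$. They have locations $x_v=\mu_{bk}$, sizes $n_v=n_{bk}$ and labels $\sigma^*(v)=k$. Let $\bar\epsilon_v$ and $S_v$ be the mean and unbiased sample covariance of the noise in $v$, and let $S(U)=|U|^{-1}\sum_{v\in U}S_v$. Put $\Lambda=20/\sqrt\lambda$ and
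$$
W_b=\frac1m\sum_{i\in b}\|\epsilon_i\|^2\,\mathbb I\Big\{\|\epsilon_i\|\ge\frac s{\Lambda+1}\Big\},\qquad \eta=\max\Big\{\frac1\omega,\Big(\frac{\log(B\Gamma m)}m\Big)^{1/3}\Big\}=o(1).
$$
Let $\mathcal E$ be the event that all $W_b$, $\|\bar\epsilon_v\|$ and $\|S_v-\Sigma_{\sigma^*(v)}\|$ are at most $\eta$. By Lemma 2,
$$
\mathbb P(\mathcal E^c)\le CBe^{-cm\eta^2}\le1/(\Gamma m).
$$
So $\mathcal E^c$ contributes at most $4/m$ to the risk, and we work on $\mathcal E$.

We will use one elementary fact repeatedly. If nonnegative weights $w,w'$ are supported on a set of points of diameter $\Delta$, then their weighted means differ by at most
$$
2\Delta\|w-w'\|_1/\|w\|_1. \tag{6}
$$

**Step 1: proper assignments.** Call an assignment $i\mapsto u(i)$ of cells to true blocks of their own batch *proper* if $\|X_i-x_{u(i)}\|\le\Lambda\|\epsilon_i\|$ for all $i$. By the triangle inequality, a misassigned cell then has $\|\epsilon_i\|\ge s/(\Lambda+1)\ge1$. Hence
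$$
Z_b:=\frac1m\sum_{i\in b\text{ misassigned}}\|\epsilon_i\|^2\le W_b\le\eta,
$$
and at most $mZ_b$ cells of batch $b$ are misassigned.

For a proper assignment and a block $v$ of batch $b$, the size, mean and unbiased covariance of the cells assigned to $v$ satisfy
$$
\frac{|\hat n_v-n_v|}m+\|\hat x_v-x_v-\bar\epsilon_v\|+\|\hat S_v-S_v\|\le CZ_b. \tag{7}
$$
To see this, sum $1$, $X_i-x_v$ and $(X_i-x_v)(X_i-x_v)^\top$ over these cells and divide by $m$. Each cell that wrongly enters or leaves $v$ changes the three sums by at most $C\|\epsilon_i\|^2/m$. For the correct assignment, the sums are bounded on $\mathcal E$ and the first is at least $\alpha$. Near such values, $\hat n_v/m$, $\hat x_v-x_v$ and $\hat S_v$ are Lipschitz functions of the sums. This proves (7).

**Step 2: local clustering is proper.** In each batch, at most $\eta m<\alpha m/2$ cells have $\|\epsilon_i\|>s/20$. All other cells are therefore dense. Every dense cell lies within $s/10$ of one of them, hence within $3s/20$ of a block location.

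Dense cells near the same location are at most $0.3s$ apart, and those near different locations are at least $0.7s$ apart. So there is exactly one seed per true block, and we identify the estimated blocks with the true ones.

If a cell of $v$ is assigned to $u\ne v$, then $\|X_i-x_u\|\le\|\epsilon_i\|+0.3s$. Together with $s\le\|X_i-x_u\|+\|\epsilon_i\|$, this gives $\|\epsilon_i\|\ge0.35s$ and $\|X_i-x_u\|\le2\|\epsilon_i\|$. The assignment is proper.

**Step 3: matching.** Let $F$ be the fraction of batches that are set aside or contain a wrongly labeled block, after the best global permutation of labels. We show that
$$
\mathbb E[F\,\mathbb I_{\mathcal E}]\le CM(c), \tag{8}
$$
and that on $\mathcal E$ the true locations in each chosen class have diameter at most $7r$.

When $\rho<1/4$, (6) and (7) show that the estimated centroids of $\sigma^*$ are within $C\eta(1+r)=o(s)$ of the $\mu_k$. Also $\|\hat x_v-x_v\|\le C\eta$. Hence $\sigma^*$ is a candidate, and estimated locations in the same batch are at least $\bar s$ apart.

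*Case $\rho<\tau$.* Choose $\delta$ so that $\lim\bar r^2/\bar s^2<\tau$. By Proposition 1 applied to the estimated configuration, every candidate is equivalent to $\sigma^*$. So $F=0$, and classes have diameter at most $2r$.

*Case $\tau<\rho<1/4$.* Choose $\delta$ so that $g:=\bar s-2\bar r\ge cs$. Classes have diameter at most $2\bar r+C\eta\le s\le4r$, because $\tau>1/16$.

First we show that there are boundedly many candidates. If $\sigma$ is a candidate and $\|z_k-c_k^\sigma\|<g/2$ for all $k$, then
$$
\sigma(v)=\operatorname*{argmin}_k\|\hat x_v-z_k\|. \tag{9}
$$
If $\|z_k-c^\sigma_k\|\le g/4$, the same holds with $x_v$ in place of $\hat x_v$. Each $c_k^\sigma$ lies within $s$ of some $\mu_l$. The union of these $K$ balls has a deterministic $g/4$-net of bounded size. All candidates therefore belong to a deterministic family $\mathcal F$ of at most $C$ maps. Whenever $\rho<1/4$, (9) also lets the algorithm list the candidates, by trying all $K$-tuples from $g/4$-nets of the balls of radius $\bar r$ about the $\hat x_v$.

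Next we show that a candidate $\sigma$ inequivalent to $\sigma^*$ has a class containing at least $\zeta B$ blocks from each of two true clusters. Suppose it has no such class, and let $\zeta\le\alpha/K$. Every true cluster shares at least $\alpha B/K\ge\zeta B$ blocks with some class of $\sigma$, and different clusters must use different classes. After relabeling, every set $\{\sigma=k,\sigma^*=l\}$ with $k\ne l$ has fewer than $\zeta B$ blocks.

The classes $\{\sigma=k\}$ and $\{\sigma^*=k\}$ then intersect, so the estimated locations in their union have diameter at most $4\bar r\le2s$. Each class has weight at least $\alpha^2n/2$, and their symmetric difference has weight at most $2K\zeta n$. By (6), their centroids differ by at most $16K\zeta s/\alpha^2$. For small $\zeta$ this is less than $g/2$, and (9) gives $\sigma=\sigma^*$, a contradiction.

Finally, consider the boundedly many deterministic sets $U=\{\sigma^*=k,\sigma'=l\}$ with $\sigma'\in\mathcal F$ and $|U|\ge\zeta B$. By (7),
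$$
\|\hat S(U)-\Sigma_k\|\le\|S(U)-\Sigma_k\|+\frac{C}{\zeta B}\sum_bW_b .
$$
By Lemma 2, all these bounds are at most $\kappa/5$ outside an event of probability $Ce^{-cn\kappa^2}$. Then $H(\sigma^*)\le2\kappa/5$. Every inequivalent candidate has $H(\sigma)\ge3\kappa/5$, as one sees by taking $\sigma'=\sigma^*$. So $F=0$, which proves (8).

*Case $\rho>1/4$.* Every member of a class matches its anchor, so the diameter is at most $6r+C\eta\le7r$.

Call a batch *good* if $W_b\le c\kappa$ and $\|S_v-\Sigma_{\sigma^*(v)}\|\le\kappa/20$ for all its blocks. Here $c$ is small enough that (7) gives $\|\hat S_v-\Sigma_{\sigma^*(v)}\|\le\kappa/10$. By Lemma 2, the fraction $f$ of batches that are not good has $\mathbb Ef\le Ce^{-cm\kappa^2}$.

Among blocks of good batches, two blocks of the same cluster match each other, since $2r+C\eta\le3r$. Two blocks of different clusters have $\|\hat S_u-\hat S_v\|\ge4\kappa/5$, so they match neither each other nor a common block.

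Suppose that $f<\alpha/2$. Every cluster occurs in a good batch, and a tuple with one such block per cluster resolves all good batches. The chosen tuple therefore resolves at least $(1-f)B$ batches, of which at least $(1-2f)B$ are good. These good resolved batches contain every cluster, because $2f<\alpha$. Within them, every cluster matches some anchor and no anchor is matched by two clusters. As there are $K$ clusters and $K$ anchors, the correspondence is a bijection. Thus $F\le2f$.

Whatever the value of $f$, it follows that $F\le2f/\alpha$, which proves (8).

**Step 4: the iterations.** Fix the chosen labeling $\sigma$, permuted as in the definition of $F$. Since it is injective on each batch, labeling the retained cells amounts to assigning them to blocks.

Suppose that the current assignment is proper. By (7), each $\hat\Sigma_k$ is within $C\eta$ of a convex combination of the true covariances, so its eigenvalues lie in $[\lambda/2,2]$. If the update sends a cell of $v$ to $u\ne v$, then
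$$
\tfrac12\|X_i-\hat x_u\|^2\le\tfrac2\lambda\|X_i-\hat x_v\|^2+C .
$$
Hence $\|X_i-x_u\|\le2\|\epsilon_i\|/\sqrt\lambda+C$. Since $s\le\|X_i-x_u\|+\|\epsilon_i\|$, we get $\|\epsilon_i\|\ge cs\to\infty$, and then $\|X_i-x_u\|\le\Lambda\|\epsilon_i\|$. By induction, all iterates are proper.

From now on, hats and $Z_b$ refer to the final assignment unless stated otherwise. Let $\bar Z=B^{-1}\sum_bZ_b$, summed over the retained batches with no wrongly labeled block. If $F>\eta$, then $\bar Z\le\eta<F$.

If $F\le\eta$, then $\|\hat\Sigma_k-\Sigma_k\|\le C\eta$ in every iteration. Suppose that the last update sends a cell of block $(b,k)$ in such a batch to $(b,l)$, with $l\ne k$. Since $q_{bk}(X_i)\ge\|\epsilon_i\|\ge cs$, the update rule gives $q_{bl}(X_i)\le(1+o(1))q_{bk}(X_i)$. By (3), $q_{bk}(X_i)\ge(1-o(1))\mathrm{SNR}_+/2$, with a deterministic $o(1)$.

Write $\chi_i=q_{bk}(X_i)$ for the true block $(b,k)$ of cell $i$, so that $\chi_i^2\sim\chi^2_d$. In both cases,
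$$
\bar Z\le F+Y,\qquad Y=\frac1n\sum_i\chi_i^2\,\mathbb I\{\chi_i\ge(1-o(1))\mathrm{SNR}_+/2\}. \tag{10}
$$
The $\chi^2_d$ tail gives $\mathbb EY\le\exp(-(1-o(1))\mathrm{SNR}_+^2/8)$.

**Step 5: the loss.** If $F>\alpha/2$, then $h\le8\Gamma F/\alpha$. Suppose that $F\le\alpha/2$. Summing over retained blocks and using (7),
$$
Q:=\frac1B\sum_v\|\hat x_v-x_v\|^2\le\frac2B\sum_v\|\bar\epsilon_v\|^2+C(\bar Z+F).
$$
Now $\mu_k$ is the mean of the $x_v$ with weights $w_v=n_v\mathbb I\{\sigma^*(v)=k\}$. Likewise, $\hat\mu_k$ is the mean of the $\hat x_v$ with weights $w_v'=\hat n_v\mathbb I\{\sigma(v)=k\}$. Both total weights are at least $cn$, and $\|w-w'\|_1\le Cn(F+\bar Z)$. The two supports intersect, so their union has diameter at most $9r$. By Jensen's inequality and (6),
$$
\|\hat\mu_k-\mu_k\|^2\le CQ+C\Gamma(F+\bar Z).
$$

Consider a correctly assigned cell of block $v$ in a retained batch with no wrongly labeled block. Its squared error is at most $2\|\hat x_v-x_v\|^2+2\|\hat\mu_k-\mu_k\|^2$, as projection can only reduce the error. The other cells form a fraction at most $F+\bar Z$, and each has squared error at most $4\Gamma$. With (10) and $\Gamma\ge1$, we conclude that on $\mathcal E$,
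$$
h\le C\Gamma(F+Y)+\frac CB\sum_v\|\bar\epsilon_v\|^2 .
$$
Taking expectations, and using (8) and $\mathbb E\|\bar\epsilon_v\|^2\le d/(\alpha m)$, proves the theorem. ∎

## C Proof of Proposition 1

Let $\sigma,\sigma'$ be the two labelings.

**Part (b).** On batch $b$ we have $\sigma'=\pi_b\circ\sigma$ for a permutation $\pi_b$. The labelings are inequivalent, so for every $b$ there is a $b'$ with $\pi_{b'}\ne\pi_b$. They then define different perfect matchings between the blocks of $b$ and those of $b'$. The union of the matchings contains a cycle of length $2L$ with $2\le L\le K$.

The locations along this cycle form a closed polygon with sides of length at most $2r$. Vertices two steps apart are distinct blocks of one batch, so they are at least $s$ apart. For the consecutive sides $f,f'$ given by Lemma 3,
$$
s^2\le\|f+f'\|^2\le8r^2\Big(1+\cos\frac\pi L\Big)\le16r^2\cos^2\frac\pi{2K}. \tag{11}
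$$

**Part (a).** Let $D=\sqrt{5+4\cos(\pi/K)}$, and suppose for a contradiction that $s-r>Dr$. Form the bipartite graph whose vertices are the classes of $\sigma$ and the classes of $\sigma'$, joining two classes when they intersect. By inequivalence, some component has more than one edge. We first show that this component is a cycle.

*No vertex has degree one.* If $A$ has the single neighbor $A'$, then $A\subset A'$. The centroid of $A$ is thus within $r$ of that of $A'$. The component has another edge, so $A'$ contains a block outside $A$. That block is within $2r$ of the centroid of $A$, whereas feasibility requires a distance of at least $s-r>\sqrt5\,r$.

*No vertex has degree three or more.* Otherwise $K\ge3$, so $D^2\ge7$. Some class contains locations $y_1,y_2,y_3$ that lie in three different classes of the other labeling. Write the centroids of those classes as $y_j+u_j$, with $\|u_j\|\le r$. The $y_j$ lie in a ball of radius $r$, so their mean $\bar y$ satisfies $\sum_j\|y_j-\bar y\|^2\le3r^2$. By the Cauchy–Schwarz inequality,
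$$
\sum_{j\ne l}\|y_j+u_j-y_l\|^2=6\sum_j\|y_j-\bar y\|^2+6\sum_j\langle u_j,y_j-\bar y\rangle+2\sum_j\|u_j\|^2\le42r^2 .
$$
But each of the six terms on the left is at least $(s-r)^2>7r^2$.

The component is therefore a cycle $A_1,\dots,A_{2L}$ with $2\le L\le K$. Let $c_j$ be the centroid of $A_j$, and let $p_j$ be the centroid of $A_j\cap A_{j+1}$. The class $A_j$ is the disjoint union of $A_{j-1}\cap A_j$ and $A_j\cap A_{j+1}$. So $c_j$ lies on the segment $[p_{j-1},p_j]$, within $r$ of both ends.

Apply Lemma 3 to the polygon $(p_j)$. Since $c_{j+1}-p_j$ is a nonnegative multiple of $p_{j+1}-p_j$, there is a $j$ for which $f=p_j-p_{j-1}$ and $f'=c_{j+1}-p_j$ satisfy
$$
\langle f,f'\rangle\le\|f\|\|f'\|\cos(\pi/L).
$$
Let $t=\|p_{j-1}-c_j\|\le r$, and let $V$ be the weighted mean of $\|x_v-p_{j-1}\|^2$ over $A_{j-1}\cap A_j$. Then $V+t^2\le r^2$, $\|f\|\le t+r$ and $\|f'\|\le r$.

The classes $A_{j-1}$ and $A_{j+1}$ are distinct classes of the same labeling. So every block of $A_{j-1}\cap A_j$ is at least $s-r$ from $c_{j+1}$. Averaging the squared distances gives
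$$
\begin{aligned}
(s-r)^2\le V+\|f+f'\|^2&\le r^2-t^2+(t+r)^2+r^2+2r(t+r)\cos\frac\pi L\\
&=3r^2+2tr+2r(t+r)\cos\frac\pi L\\
&\le\Big(5+4\cos\frac\pi L\Big)r^2\le D^2r^2 .
\end{aligned}
$$
This is the required contradiction. ∎

## D Proof of Theorem 3

The lower bound is Theorem 1(i). For the upper bound, run step [1] of Algorithm 1 and form the candidates of step [2a] with $\delta=\sqrt\eta$, where $\eta$ is as in Appendix B. Write $c^\sigma(v)$ for the centroid of the class of $\sigma$ containing $v$. Correct the cells assigned to $v$ by $\hat x_v$ minus the average of $c^\sigma(v)$ over the equivalence classes of candidates, projected onto the ball of radius $r$. If there is no candidate, make no correction.

As in Appendix B, on $\mathcal E$ the labeling $\sigma^*$ is a candidate, its centroids are within $o(r)$ of the $\mu_k$, and estimated locations in a batch are at least $\bar s$ apart. Moreover, $\bar r/r\to1$ and $\bar s/\bar r\to4\cos\frac\pi{2K}$.

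Let $\sigma,\sigma'$ be inequivalent candidates, and let $b$ be any batch. The proof of Proposition 1(b) gives a polygon through blocks of $b$. By (11), it has $L=K$ for large $m$, so it passes through all blocks of $b$.

Rescale these polygons by $1/r$ and translate one vertex to the origin. They form a bounded family. Any limit as $m\to\infty$ has sides of length at most 2, and its vertices two steps apart are at distance at least $4\cos\frac\pi{2K}>2$. So no side vanishes. Each turning angle is at most $\pi/K$, with equality only if both adjacent sides have length 2. By Lemma 3, all the angles equal $\pi/K$ and the limit is planar and convex. It is therefore a regular $2K$-gon with side 2.

By compactness, the original polygons are uniformly within $o(r)$ of regular ones with side $2r$. The two ends of a side share a class of $\sigma$ or of $\sigma'$. The centroid of that class is within $\bar r$ of both ends, hence within $o(r)$ of the midpoint. Consequently, for every block $v$,
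$$
\|c^\sigma(v)-c^{\sigma'}(v)\|=2r\cos\frac\pi{2K}+o(r). \tag{12}
$$

Up to $o(r)$, the vertices of the polygon are $\hat x_v$ and $2c^\sigma(v)-\hat x_v$ for $v$ in batch $b$. Also up to $o(r)$, the point $c^{\sigma'}(v)$ is halfway between $\hat x_v$ and its nearest vertex other than $2c^\sigma(v)-\hat x_v$. This description does not involve $\sigma'$. Any other candidate $\sigma''$ inequivalent to $\sigma$ thus has $c^{\sigma''}(v)=c^{\sigma'}(v)+o(r)$. By (12) applied to $\sigma'$ and $\sigma''$, these two must be equivalent.

So there are at most two equivalence classes of candidates, and one of them contains $\sigma^*$. By (12), every correctly assigned cell has error at most $r\cos\frac\pi{2K}+o(r)$. Misassigned cells form a fraction at most $\eta$, and $\mathbb P(\mathcal E^c)=o(1)$. Together they contribute $o(\Gamma)$ to the risk. ∎

## E Technical Lemmas

The first lemma is a form of Assouad's method; see Tsybakov (2009, Chapter 2).

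**Lemma 1.** *The affinity $\mathcal A(p,q)=\int2pq/(p+q)$ is at least $\int\min(p,q)$ and at least $(\int\sqrt{pq})^2$.*

*Let $\{\theta_\xi:\xi\in\{\pm1\}^J\}\subset\Theta$, and let $I_1,\dots,I_J$ be disjoint sets of cells. Suppose that flipping $\xi_j$ always moves the true correction of every cell in $I_j$ by at least $\Delta$, and that the two laws have affinity at least $a$. Then*
$$
R\ge\frac{a\Delta^2}{4n}\sum_j|I_j| .
$$

*Proof.* The first bound on $\mathcal A$ holds pointwise, and the second follows from the Cauchy–Schwarz inequality. For all vectors $x,y,z$,
$$
p\|z-x\|^2+q\|z-y\|^2\ge\frac{pq}{p+q}\|x-y\|^2 .
$$
Integrating shows that the risk of a cell in $I_j$, averaged over the two values of $\xi_j$, is at least $a\Delta^2/4$. Average over $\xi$ and sum over cells. ∎

**Lemma 2.** *Use the notation of Appendix B, and let $0<t\le1$. For a true block $v$ and a fixed nonempty set $U$ of blocks of cluster $k$,*
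$$
\mathbb P(\|\bar\epsilon_v\|>t)\le Ce^{-cmt^2},\qquad\mathbb P(\|S(U)-\Sigma_k\|>t)\le Ce^{-cm|U|t^2}.
$$
*If $\log(1/t)=o(\omega)$, then for every fixed nonempty set $G$ of batches,*
$$
\mathbb P\Big(\frac1{|G|}\sum_{b\in G}W_b>t\Big)\le e^{-m|G|t/8}.
$$

*Proof.* The first bound is a Gaussian tail bound. The matrices $(n_v-1)S_v$ are independent Wishart matrices. Each entry of $S(U)-\Sigma_k$ is thus a weighted average of independent centered sub-exponential variables, with weights at most $C/(m|U|)$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives the second bound.

For the third, let $s_0=s/(\Lambda+1)$. Since $\Sigma_k\preceq I_d$,
$$
\mathbb E\exp\big(\tfrac14\|\epsilon_i\|^2\mathbb I\{\|\epsilon_i\|\ge s_0\}\big)\le1+e^{-s_0^2/8}\,\mathbb Ee^{3\|\epsilon_i\|^2/8}\le1+2^de^{-s_0^2/8}.
$$
By Markov's inequality, the probability is at most $\exp\big(-m|G|(t/4-2^de^{-s_0^2/8})\big)$. The assumption on $t$ makes the bracket at least $t/8$. ∎

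The last lemma is Fenchel's theorem for polygons; see Milnor (1950, Section 3).

**Lemma 3.** *The turning angles of a closed polygon in $\mathbb R^d$ with nonzero sides sum to at least $2\pi$, with equality only if the polygon is planar and convex. In particular, every closed polygon with $N\ge4$ sides has consecutive side vectors $f,f'$ with*
$$
\langle f,f'\rangle\le\|f\|\|f'\|\cos(2\pi/N).
$$

The second assertion is trivial if a side vanishes. Otherwise it follows from the first by taking the largest turning angle.
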